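\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,mathrsfs,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\W}{\mathscr W}
\newcommand{\ez}{\epsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title[Splitting of crystals]{Splitting and strong stability\\ for product Wulff shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K=K_1\times\dots\times K_m$ be a product of arbitrary convex bodies, and let $\F$ be the surface energy with Wulff shape $K$. We prove that every $\ez$-minimizer of $\F$ with $\ez\le 1/200$ is itself a product. The threshold does not depend on the dimension, on the number of factors, or on their shapes.

This yields a global linear stability inequality: for every $E$ with $|E|=|K|$ there is a product $P=P_1\times\dots\times P_m$ of the same volume such that
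$$\F(E)-\F(P)\ge \tfrac1{200}\,|E\Delta P|.$$
It also shows that a small cylindrical crystal in an external potential is exactly a convex cylinder. Rigidity of this kind was obtained for polyhedra by Figalli and Zhang, with a threshold depending on $K$. We show that this dependence cannot be removed without the product structure, even for polyhedra with five faces in $\R^3$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $K\subset\R^n$ be a bounded open convex set containing the origin, and let $f(\nu)=\sup_{x\in K}x\cdot\nu$. A crystal with surface tension $f$ that occupies a set of finite perimeter $E$ has surface energy
$$\F(E)=\int_{\partial^*E}f(\nu_E)\,d\mathcal H^{n-1}.$$
In the absence of other forces its equilibrium shape is the \emph{Wulff shape} $K$. This is the content of the Wulff inequality
\begin{equation}\label{wulff}
\F(E)\ge n|K|^{\frac1n}|E|^{\frac{n-1}n},
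\end{equation}
whose sharp quantitative form is due to Figalli, Maggi and Pratelli \cite{FMP}; see \cite{N,D} for stronger versions.

To describe crystals subject to weak bulk forces, Figalli and Maggi \cite{FM} used the following notion. A set of finite perimeter $E$ with $0<|E|<\infty$ is an \emph{$\ez$-minimizer} of $\F$ if
$$\F(E)\le\F(G)+\ez\Big(\frac{|K|}{|E|}\Big)^{\frac1n}|E\Delta G|\qquad\text{whenever }|G|=|E|.$$
They showed that, for small $\ez$, such sets are uniformly close to a Wulff shape, and that in the plane they are convex.

Much more is true when $K$ is a polyhedron. Let us call a convex polyhedron \emph{parallel to $K$} if the outer normals to its faces are among those of $K$. Extending a planar theorem of \cite{FM}, Figalli and Zhang \cite[Theorem 1.1]{FZ} found $\ez_0(n,K)>0$ such that every $\ez_0$-minimizer is a convex polyhedron parallel to $K$. They deduced that, near $K$, the energy grows linearly with the distance from these polyhedra. Their theorem has since been used in \cite{BCT,D} to reduce variational problems to finite dimensions.

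Now let $K$ be a round cylinder in $\R^3$. Its surface tension is neither elliptic nor crystalline, and the $\ez$-minimizers no longer form a finite dimensional family. One can still ask whether they are exact cylinders, or whether an arbitrarily weak force can bend the rulings or round off the rims. More generally:
\begin{center}
\emph{if the Wulff shape is a product, must the $\ez$-minimizers be products?}
\end{center}
We therefore assume that
\begin{equation}\label{product}
K=K_1\times\dots\times K_m\subset\R^{n_1}\times\dots\times\R^{n_m}=\R^n,\qquad m\ge2,
\end{equation}
and denote by $\F_i$ the surface energy in $\R^{n_i}$ with Wulff shape $K_i$. No symmetry or regularity is required of the factors. Since the problem is invariant under linear maps, oblique products are covered as well. Here is our main result.

\begin{thm}\label{main}
Let $K$ be as in \eqref{product}, and let $E$ be an $\ez$-minimizer of $\F$ with $\ez\le 1/200$. Then, up to a null set,
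$$E=E_1\times\dots\times E_m,$$
where $E_i\subset\R^{n_i}$ is a $2\ez$-minimizer of $\F_i$. If $n_i\le2$ then $E_i$ is convex, and if $K_i$ is a polygon then $E_i$ is a polygon parallel to $K_i$.
\end{thm}

In particular, the theorem of Figalli and Zhang holds with the single threshold $1/200$ for cubes of every dimension, for all prisms in $\R^3$, and for all products of polygons and segments. To our knowledge the splitting is new for non-polyhedral $K$, even with a threshold depending on $K$. Cylindrical norms were studied by Bellettini, Novaga and Kholmatov \cite{BNK}, who considered local minimizers without a volume constraint.

Theorem \ref{main} applies to the equilibrium of a crystal of mass $M$ in a potential $g$, that is, to the problem
\begin{equation}\label{variational}
\min\Big\{\F(E)+\int_Eg\,dx\ :\ |E|=M\Big\}.
\end{equation}

\begin{cor}\label{cor}
Let $K$ be as in \eqref{product}, let $g:\R^n\to[0,\infty)$ be a locally bounded Borel function, and let $E$ solve \eqref{variational}. The set $E$ is a product $E_1\times\dots\times E_m$, with $E_i$ convex whenever $n_i\le2$, in each of the following cases:
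\begin{enumerate}
\item[(i)] $(M/|K|)^{1/n}(\sup g-\inf g)\le 1/100$;
\item[(ii)] $g(x)\to\infty$ as $|x|\to\infty$, and $M\le M_0(K,g)$.
\end{enumerate}
In case {\rm(ii)}, if $K_i$ is a polyhedron then $E_i$ is a polyhedron parallel to $K_i$.
\end{cor}

Thus, when $K\subset\R^3$ is a cylinder over any convex base, small crystals are convex cylinders. No convexity or continuity of $g$ is needed.

Comparison with $K$ shows that an $\ez$-minimizer of volume $|K|$ satisfies $\F(E)\le\F(K)+2\ez|K|$. Our second theorem says that, up to a universal change of $\ez$, this bound and the conclusion of Theorem \ref{main} characterize $\ez$-minimizers.

\begin{thm}\label{characterization}
Let $K$ be as in \eqref{product} and $0<\ez\le10^{-4}$. Let $E=E_1\times\dots\times E_m$, where each $E_i$ is an $\ez$-minimizer of $\F_i$. If $|E|=|K|$ and $\F(E)\le\F(K)+\ez^2|K|$, then $E$ is a $40\ez$-minimizer of $\F$.
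\end{thm}

It follows that Theorem \ref{main} is not confined to small perturbations of $K$. Indeed, let $K$ be the unit cube with $n$ even and large, and set $t=n^{-3/4}$. Let $E$ be the box with $n/2$ sides of length $e^{t}$ and $n/2$ sides of length $e^{-t}$. Then $\F(E)-\F(K)=n(\cosh t-1)\le n^{-1/2}$, so $E$ is a $40n^{-1/4}$-minimizer. Yet $E$ meets every translate of $K$ in a set of measure at most $\exp(-n^{1/4}/2)$.

Correspondingly, our stability inequality requires no closeness to $K$.

\begin{thm}\label{stability}
Let $K$ be as in \eqref{product}. For every set of finite perimeter $E$ with $|E|=|K|$ there exists $P=P_1\times\dots\times P_m$ with $|P|=|K|$ such that
$$\F(E)-\F(P)\ge\frac1{200}\,|E\Delta P|.$$
If $n_i\le 2$ for all $i$, then $P$ can be taken convex. If in addition $K$ is a polyhedron, then $P$ can be taken parallel to $K$.
\end{thm}

We have not optimized the constant, but it cannot exceed $1$, and the power cannot be lowered. To see this, let $K$ be the unit square, and let $E$ be a square of side $\sqrt{1+a^2}$ with a small square of side $a$ removed at a corner. Then $\F(E)-\F(K)\le a^2$. On the other hand $|E\Delta P|\ge a^2$ for every product $P$, because a product never contains exactly three vertices of a coordinate rectangle.

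One may suspect that the threshold in \cite{FZ} is universal for all polyhedra. This is false, already for polyhedra with the combinatorial type of a triangular prism.

\begin{prop}\label{roof}
For $0<\delta<1$, let the Wulff shape be a translate of
$$K^\delta=\{x\in\R^3:\ x_3>0,\ |x_1|+x_3<1+\delta,\ |x_2|+x_3<1\}.$$
For every $\ez>4\delta$ there is an $\ez$-minimizer that is not a convex polyhedron parallel to $K^\delta$.
\end{prop}

The argument of \cite{FZ} uses the uniform closeness of $\partial E$ to $\partial K$ and a vector field adapted to the faces. Neither is available here. Instead we pick a random point of $E$ and take the product $B$ of the two slices of $E$ through it. On average $B$ has no more energy per unit volume than $E$, while $\log|B|$ is smaller than $\log|E|$ by the mutual information of the two coordinates. This is a gain in the isoperimetric ratio, and it controls $|E\Delta B|$ linearly.

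The set $B$ has the wrong volume. Restoring the volume by a dilation has an $L^1$ cost for which we have no universal bound, and the constants in Almgren's volume-fixing variations (see \cite{M}) depend on the set. We prove instead that, for any Wulff shape, an almost optimal set has a subset or a superset of prescribed volume whose energy is controlled with universal constants (Lemma \ref{volume}). Finally, since the splitting is exact, it can be applied to one factor at a time with no accumulation of errors.

Several ingredients have precedents. The averaging over slices is the one behind the tensorization of logarithmic Sobolev inequalities \cite{G}. Ellis, Friedgut, Kindler and Yehudayoff \cite{EFKY} discovered that mutual information controls linearly the distance of a set from a product. They used this to prove stability for the Loomis--Whitney and lattice edge-isoperimetric inequalities, with constants polynomial in the dimension. Recovering a product from the slices through a random point is a device from property testing; see e.g.\ \cite{DG}. Comparing a set with its translates by submodularity is familiar from \cite{CdL}. As in \cite{FZ}, we pass from rigidity to stability by a selection principle \cite{CL}, which here reduces to Ekeland's theorem.

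In Section 2 we construct the product $B$. Section 3 contains the volume-fixing lemma and the proof of Theorem \ref{main}. Theorems \ref{characterization} and \ref{stability} and Corollary \ref{cor} are proved in Section 4, and Proposition \ref{roof} in Section 5. Three auxiliary lemmas are left to the appendix.

\section{Associate a product to a set of finite perimeter}

Sets are identified up to null sets, and $|A|$ is the Lebesgue measure of $A$ in the space where it lives. We use some standard properties of $\F$ on sets of finite measure, for which we refer to \cite{M}. It is translation invariant, lower semicontinuous in $L^1$, and submodular:
\begin{equation}\label{submodular}
\F(A\cap B)+\F(A\cup B)\le\F(A)+\F(B).
\end{equation}
If an invertible linear map $T$ is applied to both $K$ and $E$, then $\F(E)$ is multiplied by $|\det T|$. Hence $\ez$-minimality is preserved by this operation, and also by dilations of $E$ alone. Except in Section 5 we normalize
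$$|K|=|K_1|=\dots=|K_m|=1.$$

For a set of finite perimeter $A\subset\R^n$ with $0<|A|<\infty$, define
$$\W(A)=\frac{\F(A)}{|A|}+\log|A|-n,$$
and define $\W_i$ in $\R^{n_i}$ in the same way. By \eqref{wulff},
\begin{equation}\label{W positive}
\W(A)\ge n\Big(\frac1r+\log r-1\Big)\ge0,\qquad r=|A|^{1/n}.
\end{equation}
In particular,
\begin{equation}\label{radius}
\W(A)\le\tfrac1{100}\quad\Longrightarrow\quad \tfrac12\le|A|^{1/n}\le2.
\end{equation}
On sets of unit volume $\W=\F-n$. So, comparing with $K$,
\begin{equation}\label{W small}
\W(E)\le2\ez\qquad\text{for every $\ez$-minimizer $E$ with $|E|=1$.}
\end{equation}

Under \eqref{product} we have $f(\nu)=\sum_if_i(\nu_i)$, where $f_i$ is the support function of $K_i$. For $A=A_1\times\dots\times A_m$ this gives $\F(A)/|A|=\sum_i\F_i(A_i)/|A_i|$, and therefore
\begin{equation}\label{additive}
\W(A_1\times\dots\times A_m)=\sum_{i=1}^m\W_i(A_i).
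\end{equation}

In the rest of this section $m=2$. We write $z=(x,y)\in\R^{n_1}\times\R^{n_2}$ and
$$E^y=\{x:(x,y)\in E\},\qquad E_x=\{y:(x,y)\in E\}.$$

\begin{lem}\label{B of E}
Let $K=K_1\times K_2$, and let $E$ be a set of finite perimeter with $|E|=1$. There exists a product $B=B_1\times B_2$ of finite perimeter, with $0<|B|<\infty$, such that
$$\W(B)+\frac14|E\Delta B|\le\W(E).$$
\end{lem}

\begin{proof}
Set $a(x)=|E_x|$ and $b(y)=|E^y|$, so that $\int a=\int b=1$. For $z=(x,y)\in E$ let
$$B_z=E^y\times E_x.$$
By Fubini's theorem and Lemma \ref{slicing}, for a.e.\ $z\in E$ this set has finite perimeter and $|B_z|=a(x)b(y)\in(0,\infty)$. Moreover,
\begin{equation}\label{mean ratio}
\int_E\frac{\F(B_z)}{|B_z|}\,dz=\int_E\Big(\frac{\F_1(E^y)}{b(y)}+\frac{\F_2(E_x)}{a(x)}\Big)dz=\int\F_1(E^y)\,dy+\int\F_2(E_x)\,dx\le\F(E)
\end{equation}
and
\begin{equation}\label{mean volume}
\int_E|B_z|\,dz\le\iint a(x)b(y)\,dx\,dy=1.
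\end{equation}
By \eqref{W positive} we have $n-\F(B_z)/|B_z|\le\log|B_z|\le|B_z|$. Hence
$$I:=-\int_E\log|B_z|\,dz$$
is well defined and finite. (It is the mutual information of $x$ and $y$ when $z$ is uniformly distributed in $E$.) From \eqref{mean ratio} we obtain
\begin{equation}\label{mean W}
\int_E\W(B_z)\,dz\le\W(E)-I.
\end{equation}

Next we estimate the average overlap of $B_z$ with $E$, by the usual count of rectangles with all four vertices in $E$. Let $\chi=\chi_E$ and $k(x,x')=\int\chi(x,y)\chi(x',y)\,dy$. Then
$$J:=\int_E|E\cap B_z|\,dz=\int\chi(x,y)\chi(x',y)\chi(x,y')\chi(x',y')\,dx\,dx'\,dy\,dy'=\iint k^2\,dx\,dx'.$$
Applying the Cauchy--Schwarz inequality first in $y$ and then in $(x,x')$,
$$\Big(\int_E\sqrt{a(x)b(y)}\,dz\Big)^2\le\int\Big(\int\chi(x,y)\sqrt{a(x)}\,dx\Big)^2dy=\iint k(x,x')\sqrt{a(x)a(x')}\,dx\,dx'\le J^{1/2}.$$
By Jensen's inequality the left-hand side is at least $e^{-I}$. Thus $J\ge e^{-2I}\ge1-2I$, and with \eqref{mean volume} we get
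$$\int_E|E\Delta B_z|\,dz=1+\int_E|B_z|\,dz-2J\le4I.$$
Together with \eqref{mean W}, this gives
$$\int_E\Big(\W(B_z)+\frac14|E\Delta B_z|\Big)dz\le\W(E).$$
Since $|E|=1$, we can take $B=B_z$ for a suitable $z\in E$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\subsection{Fixing the volume}

The following lemma holds for every Wulff shape of unit volume, in every dimension $n\ge1$.

\begin{lem}\label{volume}
Let $A$ be a set of finite perimeter with $u:=|A|\in(0,\infty)$. Assume that $\W(A)<s^2/3$ for some $s\in(0,1]$. Then for every $v>0$ there is a set $G$ with $|G|=v$ and $|G\Delta A|=|v-u|$ such that
\begin{equation}\label{volume estimate}
v\,\W(G)\le u\,\W(A)+s|v-u|+\frac{(v-u)^2}{u}.
\end{equation}
\end{lem}

\begin{proof}
We may assume $v\ne u$. Let $\sigma=s$ if $v>u$ and $\sigma=-s$ if $v<u$, and set
$$\theta=ue^{-\sigma},\qquad\Phi(H)=\F(H)-(n-1-\log\theta)|H|.$$
The functional $\Phi$ is translation invariant, lower semicontinuous in $L^1$, and satisfies \eqref{submodular}. For $0<|H|<\infty$ we have
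\begin{equation}\label{Phi}
\Phi(H)=|H|\Big(\W(H)+1-\log\frac{|H|}\theta\Big)\ge|H|\Big(1-\log\frac{|H|}\theta\Big),
\end{equation}
and the right-hand side equals $\theta$ when $|H|=\theta$. On the other hand, since $e^{-\sigma}-1+\sigma\ge\sigma^2/3$ for $|\sigma|\le1$,
$$\Phi(A)=u\big(\W(A)+1-\sigma\big)<ue^{-\sigma}=\theta.$$
Hence there is $\tau>0$ such that
\begin{equation}\label{barrier}
\Phi(H)\le\Phi(A)\quad\Longrightarrow\quad\big||H|-\theta\big|>\tau.
\end{equation}

We claim that there is a set $G$, containing $A$ or contained in it, with $|G|=v$ and $\Phi(G)\le\Phi(A)$. This proves the lemma. Indeed, by the identity in \eqref{Phi}, the inequality $\Phi(G)\le\Phi(A)$ reads
$$v\,\W(G)\le u\,\W(A)+\sigma(v-u)+v\log\frac vu-(v-u),$$
and \eqref{volume estimate} follows from $\log(v/u)\le(v-u)/u$.

\smallskip
\emph{Case 1: $v>u$.} Let $\mathcal G$ be the family of sets $G\supset A$ with $|G|\le v$ and $\Phi(G)\le\Phi(A)$. By lower semicontinuity, $\mathcal G$ is closed under increasing countable unions. Starting from $G_1=A$, choose $G_{j+1}\in\mathcal G$ containing $G_j$, with measure within $1/j$ of the supremum among such sets. Then $G=\bigcup_jG_j$ is a maximal element of $\mathcal G$ up to null sets.

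Suppose that $\rho:=v-|G|>0$. By maximality, $\Phi(H)\ge\Phi(G)$ for every $H\supset G$ with $|H\setminus G|\le\rho$. The same holds with $G$ replaced by any translate $G'$. Applying this to $H\cup G'$ and using \eqref{submodular}, we find that for any $H$
\begin{equation}\label{intersect}
|H\setminus G'|\le\rho\quad\Longrightarrow\quad\Phi(H\cap G')\le\Phi(H).
\end{equation}
Fix $h\in\R^n\setminus\{0\}$ so small that $|G\Delta(G+h)|\le\min\{\rho,\tau\}$, and let
$$H_k=\bigcap_{j=0}^k(G+jh).$$
Since $H_k\subset G+kh$, we have
$$|H_k\setminus H_{k+1}|=\big|H_k\setminus(G+(k+1)h)\big|\le\min\{\rho,\tau\}.$$
So \eqref{intersect} and induction give $\Phi(H_k)\le\Phi(G)\le\Phi(A)$ for all $k$. But $|H_0|\ge u>\theta$, while $|H_k|\le|G\cap(G+kh)|\to0$. As the volumes decrease in steps of at most $\tau$, one of them is within $\tau$ of $\theta$. This contradicts \eqref{barrier}, so $|G|=v$.

\smallskip
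\emph{Case 2: $v<u$.} In the same way, take a minimal $G\subset A$ subject to $|G|\ge v$ and $\Phi(G)\le\Phi(A)$, and suppose that $\rho:=|G|-v>0$. Then $\Phi(H)\ge\Phi(G)$ for every $H\subset G$ with $|G\setminus H|\le\rho$. By \eqref{submodular}, for any $H$ and any translate $G'$ of $G$,
$$|G'\setminus H|\le\rho\quad\Longrightarrow\quad\Phi(H\cup G')\le\Phi(H).$$
With $h$ chosen as before, the sets $H_k=\bigcup_{j=0}^k(G+jh)$ satisfy $\Phi(H_k)\le\Phi(A)$ and $|H_{k+1}\setminus H_k|\le\tau$. Now $|H_0|\le u<\theta$. Also $|H_k|\to\infty$, because the overlaps between the translates $G+j\ell h$, $j=0,1,2,\dots$, tend to zero as $\ell\to\infty$. This again contradicts \eqref{barrier}.
\end{proof}

\subsection{The case of two factors}

Let $K=K_1\times K_2$, and let $E$ be an $\ez$-minimizer with $\ez\le1/200$ and $|E|=1$. Let $B$ be given by Lemma \ref{B of E}, and set $\eta=|E\Delta B|$ and $u=|B|$. By \eqref{W positive} and \eqref{W small},
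$$0\le\W(B)\le\W(E)-\frac\eta4\le\frac1{100}-\frac\eta4.$$
In particular $|u-1|\le\eta\le1/25$. We apply Lemma \ref{volume} to $B$ with $v=1$ and $s=9/50$, noting that $s^2/3>1/100$. This gives $G$ with $|G|=1$, $|E\Delta G|\le2\eta$, and
$$\W(G)\le(1+\eta)\W(B)+\frac9{50}\eta+\frac{\eta^2}{1-\eta}\le\W(B)+\Big(\frac1{100}+\frac9{50}+\frac1{24}\Big)\eta.$$
The $\ez$-minimality of $E$ now yields
$$\W(E)\le\W(G)+\frac\eta{100}\le\W(E)+\Big(-\frac14+\frac1{100}+\frac9{50}+\frac1{24}+\frac1{100}\Big)\eta=\W(E)-\frac\eta{120}.$$
Hence $\eta=0$, and $E=B$ is a product.

\subsection{Conclusion}

Let $m$ be arbitrary and $|E|=1$. For each $i$, view $K$ as the product of $K_i$ and $\prod_{j\neq i}K_j$. By the previous subsection, $E$ is the product of a set of finite perimeter $E_i\subset\R^{n_i}$ and a set in the remaining variables. So, if $(Z_1,\dots,Z_m)$ is uniformly distributed in $E$, each $Z_i$ is uniformly distributed in $E_i$ and independent of $(Z_j)_{j\ne i}$. By induction the $Z_i$ are mutually independent, that is, $E=E_1\times\dots\times E_m$.

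By \eqref{W positive}, \eqref{W small} and \eqref{additive} we have $\W_i(E_i)\le1/100$, so $|E_i|^{1/n_i}\le2$ by \eqref{radius}. Given $G_i$ with $|G_i|=|E_i|$, test the minimality of $E$ with the product in which $E_i$ is replaced by $G_i$. By \eqref{additive} this gives
$$\F_i(E_i)\le\F_i(G_i)+\ez|E_i\Delta G_i|\le\F_i(G_i)+2\ez|E_i|^{-1/n_i}|E_i\Delta G_i|.$$
Thus $E_i$ is a $2\ez$-minimizer. The last assertion of the theorem follows from Lemma \ref{planar}.\qed

\section{Proof of Theorems \ref{characterization} and \ref{stability}, and of Corollary \ref{cor}}

The measurable sets of volume $|K|$ form a complete metric space with the distance $|A\Delta B|$. On this space $\F$ is nonnegative and lower semicontinuous. Ekeland's variational principle \cite{E} therefore gives the following, for any Wulff shape.

\begin{lem}\label{ekeland}
Let $\ez>0$, and let $E$ have finite perimeter and $|E|=|K|$. Then there is an $\ez$-minimizer $P$ with $|P|=|K|$ and $\F(P)+\ez|E\Delta P|\le\F(E)$.
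\end{lem}

\begin{proof}[Proof of Theorem \ref{stability}]
Take $P$ from Lemma \ref{ekeland} with $\ez=1/200$, and apply Theorem \ref{main} to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{characterization}]
Let $G$ have finite perimeter and $|G|=1$, and let $P$ be the product associated to $G$ by Theorem \ref{stability}. Since $40\ez\le1/200$,
$$\F(G)+40\ez|E\Delta G|\ge\F(P)+40\ez|E\Delta P|.$$
With $\eta=|E\Delta P|$, it therefore suffices to show that $\W(E)\le\W(P)+40\ez\eta$. As $\W(E)\le\ez^2$, we may assume that $\eta\le\ez$ and $\W(P)\le\ez^2$. By \eqref{additive}, all the numbers $\W_i(E_i)$ and $\W_i(P_i)$ are then at most $\ez^2$.

Let $\alpha_i=|E_i\setminus P_i|/|E_i|$ and $\beta_i=|P_i\setminus E_i|/|P_i|$. Since
$$\prod_i(1-\alpha_i)=\prod_i(1-\beta_i)=|E\cap P|=1-\frac\eta2,$$
both $\sum_i\alpha_i$ and $\sum_i\beta_i$ are at most $-\log(1-\eta/2)\le\eta$. Hence $|P_i|/|E_i|=(1-\alpha_i)/(1-\beta_i)$ lies in $[1/2,2]$, and the numbers $d_i=|E_i\Delta P_i|/|E_i|$ satisfy
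$$\sum_id_i\le\sum_i(\alpha_i+2\beta_i)\le3\eta\le3\ez.$$
Apply Lemma \ref{volume} to $P_i$ with $v=|E_i|$ and $s=2\ez$. We obtain $Q_i$ with $|Q_i|=|E_i|$, $|E_i\Delta Q_i|\le2d_i|E_i|$, and
$$\W_i(Q_i)\le(1+d_i)\W_i(P_i)+2\ez d_i+2d_i^2\le\W_i(P_i)+9\ez d_i.$$
By \eqref{radius} we have $|E_i|^{-1/n_i}\le2$, so the minimality of $E_i$ gives
$$\W_i(E_i)\le\W_i(Q_i)+4\ez d_i\le\W_i(P_i)+13\ez d_i.$$
Summing over $i$, we get $\W(E)\le\W(P)+39\ez\eta$.
\end{proof}

For the corollary we need the local version of minimality used in \cite{FM}. A set $E$ with $|E|=|K|$ is an \emph{$(\ez,R)$-minimizer} if the inequality defining $\ez$-minimizers holds for the competitors contained in the closure of $E+RK$.

\begin{proof}[Proof of Corollary \ref{cor}]
In case (i), for $|G|=|E|$ we have
$$\F(E)-\F(G)\le\int_Gg-\int_Eg\le\frac{\sup g-\inf g}2\,|E\Delta G|.$$
So $E$ is a $(1/200)$-minimizer, and Theorem \ref{main} applies.

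In case (ii), by \cite[Corollary 2]{FM} the set $(|K|/M)^{1/n}E$ is an $(\ez,n+1)$-minimizer, where $\ez=\ez(K,g,M)\to0$ as $M\to0$. By Lemma \ref{local}, for small $M$ it is a $C(K)\ez$-minimizer. By Theorem \ref{main}, $E$ is a product of $2C(K)\ez$-minimizers $E_i$, which are convex when $n_i\le2$. If $K_i$ is a polyhedron and $n_i\ge2$, we decrease $M_0$ so that $2C(K)\ez\le\ez_0(n_i,K_i)$ and apply \cite[Theorem 1.1]{FZ} to $E_i$.
\end{proof}

\section{Proof of Proposition \ref{roof}}

Translating the Wulff shape adds a linear function to $f$ and leaves the energy unchanged. We may thus denote by $\F^\delta$ the energy associated to $K^\delta$, including for the pyramid $K^0$. Let $\pi$ be the orthogonal projection along $e_1$. Since $K^\delta=K^0+[-\delta e_1,\delta e_1]$, every bounded open convex set $Q$ satisfies
\begin{equation}\label{roof energy}
\F^\delta(Q)=\F^0(Q)+2\delta\,\mathcal H^2(\pi Q).
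\end{equation}
Let $\widetilde K$ be obtained from $K^\delta$ by exchanging $x_1$ and $x_2$. By symmetry $\F^0(\widetilde K)=\F^0(K^\delta)$, while $\mathcal H^2(\pi K^\delta)=1$ and $\mathcal H^2(\pi\widetilde K)=1+2\delta$. Hence
$$\F^\delta(\widetilde K)-\F^\delta(K^\delta)=4\delta^2.$$
By Lemma \ref{ekeland} and \eqref{wulff}, there is an $\ez$-minimizer $E$ with $|E|=|K^\delta|$ and
\begin{equation}\label{roof close}
|E\Delta\widetilde K|\le4\delta^2/\ez<\delta.
\end{equation}

Suppose that $E$ is a convex polyhedron parallel to $K^\delta$. Then its section at height $t$ is a rectangle with sides $p(t)=p_0-2t$ and $q(t)=q_0-2t$ in the directions $e_1$ and $e_2$, for $t$ in an interval with upper endpoint $t_1=\frac12\min\{p_0,q_0\}$. At all other heights the section is empty.

Assume first that $p_0\ge q_0$. For $0<t<1$, the section of $\widetilde K$ has sides $a$ and $a+2\delta$, where $a=2(1-t)$. If the section of $E$ is empty or $q(t)\le a+\delta$, then the section of $\widetilde K\setminus E$ has area at least $a\delta$. Otherwise $p(t)\ge q(t)>a+\delta$, and the section of $E\setminus\widetilde K$ has area at least $a\delta$. Integrating in $t$ gives $|E\Delta\widetilde K|\ge\delta$, contrary to \eqref{roof close}.

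Hence $\ell:=q_0-p_0>0$, and the top of $E$ is an edge of length $\ell$ parallel to $e_2$. For small $s>0$ let $E'=E\cap\{x_3<t_1-s\}$. Then
$$|E\setminus E'|=O(s^2),\qquad\mathcal H^2(\pi E')\le\mathcal H^2(\pi E)-\ell s,\qquad\F^0(E')\le\F^0(E),$$
where the last inequality is the monotonicity of mixed volumes \cite[Chapter 5]{S}. Let $G$ be the dilation of $E'$ about one of its points that has volume $|E|$. By \eqref{roof energy},
$$\F^\delta(G)+\ez|E\Delta G|\le\F^\delta(E)-2\delta\ell s+O(s^2).$$
For small $s$ this contradicts the $\ez$-minimality of $E$.\qed

\appendix
\section{Technical results}

We start with the slicing inequality used in Section 2.

\begin{lem}\label{slicing}
Let $K=K_1\times K_2$, and let $E$ have finite measure and finite perimeter. Then
$$\int\F_1(E^y)\,dy+\int\F_2(E_x)\,dx\le\F(E).$$
\end{lem}

\begin{proof}
The integrands are measurable, because $\F_i(A)$ is the supremum of $\int_A\operatorname{div}X$ over a fixed countable family of fields $X\in C^1_c(\R^{n_i};K_i)$. Let $w_k$ be standard mollifications of $\chi_E$. Since $f$ is convex and $1$-homogeneous,
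$$\int f_1(-\nabla_xw_k)+\int f_2(-\nabla_yw_k)=\int f(-\nabla w_k)\le\F(E).$$
Along a subsequence, $w_k(\cdot,y)\to\chi_{E^y}$ in $L^1$ for a.e.\ $y$. For such $y$ we have $\F_1(E^y)\le\liminf_k\int f_1(-\nabla_xw_k(x,y))\,dx$. The same holds for the slices $E_x$, and Fatou's lemma concludes the proof.
\end{proof}

The next lemma is a version of the planar results of \cite{FM} with an explicit constant. As there, the proof compares a set with a convex hull.

\begin{lem}\label{planar}
Let $n\le2$, let $K\subset\R^n$ be any Wulff shape, and let $E$ be an $\ez$-minimizer with $\ez\le1/100$. Then $E$ is convex. If $K$ is a polygon, then $E$ is a polygon parallel to $K$.
\end{lem}

\begin{proof}
Normalize $|E|=|K|=1$. If $n=1$, then $\F(E)$ is the number of intervals of $E$, and $\F(E)<2$ by \eqref{W small}.

Let $n=2$, so that $2\le\F(E)\le2+2\ez$. We use two known facts. First, $E$ is the disjoint union of at most countably many indecomposable sets $A_j$, with $\F(E)=\sum_j\F(A_j)$ \cite{ACMM}. Second, each $A_j$ is bounded, and passing to the convex hull of its density points does not increase $\F$ (see \cite{ACMM,Mc}).

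Let $A_1$ be a component of largest measure, and write $|A_1|=1-t$. By \eqref{wulff}, $\F(E)\ge2\sum_j|A_j|^{1/2}\ge2(1-t)^{-1/2}$, so $t\le1/50$. Also $\F(A_1)\le\F(E)-2\sqrt t$.

Let $C$ be the convex hull of $A_1$. If $K$ is a polygon with normals $\nu_j$ and side lengths $\ell_j$, enlarge $C$ to the polygon bounded by its supporting lines with normals $\nu_j$. This does not change the energy, since $\F(C)=\sum_j\ell_j\sup_{x\in C}x\cdot\nu_j$ by the symmetry of mixed areas \cite{S}. In either case
$$\F(C)\le\F(E)-2\sqrt t.$$
Let $w=|C\setminus A_1|$ and $\lambda=|C|^{1/2}=(1-t+w)^{1/2}$. Then $0.98\le\lambda\le1+\ez$, the upper bound by \eqref{wulff}. Dilating $C$ by $1/\lambda$ about one of its points gives $G$ with $|G|=1$ and $|E\Delta G|\le2(w+t)$. The minimality of $E$, multiplied by $\lambda$, yields
$$\frac{\F(E)}{1+\lambda}(w-t)+2\sqrt t\le3\ez(w+t).$$
The left-hand side is at least $w/2-2t+14t$. Hence $w=t=0$, that is, $E=C$.
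\end{proof}

Finally, we compare the local and the global notions of minimality.

\begin{lem}\label{local}
Let $n\ge2$, and let $K\subset\R^n$ be any Wulff shape. If $\ez$ is small enough in terms of $K$, then every $(\ez,n+1)$-minimizer $E$ with $|E|=|K|$ is a $C(K)\ez$-minimizer.
\end{lem}

\begin{proof}
Normalize $|K|=1$. By \cite[Lemma 5 and Theorem 5]{FM}, for small $\ez$ every $(\ez,n+1)$-minimizer of unit volume has a translate lying between $(1-r)K$ and $(1+r)K$, where $r\le C(K)\ez^{1/n}$. By compactness there is $\kappa=\kappa(K)\in(0,1/2)$ such that
\begin{equation}\label{overlap}
\big|(1+\kappa)K\cap(x+(1+\kappa)K)\big|\ge1-\kappa\quad\Longrightarrow\quad x\in K.
\end{equation}
Set $\ez'=\ez/\kappa$, and take $\ez$ so small that $r\le\kappa$ for all $(\ez',n+1)$-minimizers. After a translation, $(1-\kappa)K\subset E\subset(1+\kappa)K$. Then every subset of $3K$ of unit volume is an admissible competitor for $E$. In particular $\F(E)\le n+2\ez$.

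Given $G$ with finite perimeter and $|G|=1$, Lemma \ref{ekeland} provides an $\ez'$-minimizer $P$ with $|P|=1$ and $\F(P)+\ez'|P\Delta G|\le\F(G)$. By the triangle inequality it suffices to prove that
$$\F(E)\le\F(P)+\ez'|E\Delta P|.$$
If $|E\Delta P|\ge2\kappa$, this follows from $\F(P)\ge n$. Otherwise $|E\cap P|>1-\kappa$. Since $P\subset x+(1+\kappa)K$ for some $x$, \eqref{overlap} gives $x\in K$. Thus $P\subset3K$ is admissible, and the inequality follows from the minimality of $E$.
\end{proof}

\end{document}
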